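# Model Privacy against Polynomial Regression: An Optimal Defense and Its Exponential Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model owner can resist model stealing by perturbing the answers to queries. Wang, Yang and Ding (2025) studied an attacker who fits polynomials and selects the order by an information criterion. They showed that the attacker's error can exceed the utility loss by a power of the fitted order. We determine the optimal value of this gain. For every query distribution, a new defense is within a factor of nine of the best one under their budget condition, and it is asymptotically optimal for larger budgets. Under exactly their hypotheses, it multiplies their guarantee by at least $\exp\{(q\ln q)^{1/2}\}$, where $q$ is the attacker's highest order. For Gaussian queries we find the exact exponential rate of the optimal gain. For Beta queries we find a necessary and sufficient condition for unbounded gain, the order of its logarithm, and the exact constant in probability. For Beta queries, a memoryless defense attains the same constant while answering queries one at a time.

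## 1 Introduction

A model that answers queries can be rebuilt from its answers (Tramèr et al., 2016). Perturbing the answers makes this harder, at some cost to benign users (see, e.g., Lee et al., 2018). The model privacy framework of Wang, Yang and Ding (2025), abbreviated WYD, compares defenses by the risk they force on the attacker at a given utility loss. We call the ratio of that risk to the utility loss the *gain*.

Theorem 2 of WYD shows that the gain can diverge. Their attacker sends $n$ IID queries and selects a polynomial of order at most $q_n$. Their defense, Order Disguise, forces a high order $k<q_n$ and guarantees a gain of order $k^\gamma$ under a tail condition and a budget condition. The theorem gives no upper bound, and we know of no later improvement. It leaves open how large the gain can be, which defense attains it, and whether the two conditions are needed.

These questions are tied to the stability of polynomial least squares. Coppersmith and Rivlin (1992) bounded the growth of polynomials that are small on an equispaced grid. Kuijlaars (2023) found the exact exponent when the degree is proportional to the grid size, and Adcock, Platte and Shadrin (2019) treated deterministic quantile grids of Beta laws. For random Beta samples, the closest work is Xu and Zhang (2024). They prove an exponential lower bound on the condition number, with a small power of $n$ lost in the exponent. Together with Cohen, Davenport and Leviatan (2013), this locates the stability threshold up to a factor $\ln n$. These results do not involve model selection, and they do not give the upper bounds in expectation that a converse for model privacy needs.

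We make three contributions. **First,** we construct an optimal defense, Spectral Disguise, and prove a matching converse for every query distribution (Theorem 1). Under the hypotheses of WYD, its gain is superpolynomial in $q_n$ (Theorem 2). **Second,** we evaluate the optimal gain in both of their examples, without the tail condition and for smaller budgets (Theorems 3 and 4). **Third,** for Beta queries we attain the optimal exponent without seeing the batch in advance (Theorem 5). The following table assumes the budget condition of WYD.

| Queries | Gain proved by WYD | This paper |
|---|---|---|
| Any law with their tail condition | $\gtrsim k^\gamma$, $k<q_n$ | $\gtrsim q_n^\gamma\exp(\min\{q_n,\sqrt{q_n\ln n}\})$ |
| Gaussian, $q_n\sim4\ln n$ | $\gtrsim(\ln n)^2$ | optimum is $n^{7.10\ldots+o(1)}$ |
| $\mathrm{Beta}(1,b)$, $b>1$, $q_n\asymp n^\theta$, $\theta<1$ | every fixed power of $n$, if $\theta>1/b$ | optimum is $\exp\{\Theta(n^{(2b\theta-1)/(2b-1)})\}$ if $\theta>1/(2b)$, and bounded otherwise |

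Section 2 sets up the problem. Sections 3 and 4 treat batch and sequential queries, and Section 5 discusses limitations. The proofs are in the supplementary material that follows the references.

## 2 Formulation of the Problem

**Notations.** The queries $X_1,\dots,X_n$ are IID from an absolutely continuous law $\mu$ on $\mathbb R$ with finite moments. We write $\|g\|^2=\int g^2d\mu$ and $\langle g,h\rangle_n=n^{-1}\sum_ig(X_i)h(X_i)$, with associated norm $\|\cdot\|_n$. The same notation applies to vectors in $\mathbb R^n$. The space of polynomials of degree at most $k$ is $\mathcal P_k$, and $\Pi_k$ is the least squares projection onto it. The Chebyshev polynomial of degree $k$ is $\mathsf C_k$, and $\mathrm B(\cdot,\cdot)$ is the Beta function. Positive constants $c,C$ do not depend on $n$ and may change from line to line. "With high probability" means with probability tending to one.

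### 2.1 Threat Model

The defender holds $f^*\in\mathcal F\subseteq\mathcal P_p$, with $p$ fixed, and returns $\tilde Y_i=f^*(X_i)+e_i$. Given $p<q_n<n$, the attacker outputs $\hat f_n=\Pi_{\hat q}\tilde Y$, where

$$
\hat q\in\arg\min_{0\le j\le q_n}\Big\{\|\tilde Y-\Pi_j\tilde Y\|_n^2+\lambda\hat\sigma_j^2\,j/n\Big\}.
$$

The variance estimates $\hat\sigma_j^2\in[0,B]$ are arbitrary functions of the data, and $2\le\lambda\le\lambda_n$. Let $\mathcal T$ be the collection of these algorithms, and put $\tau_n=\lambda_nB/n$. The most heavily penalized member, $T^\circ$, has $\lambda=\lambda_n$ and $\hat\sigma_j^2\equiv B$.

In this notation, the hypotheses of WYD's Theorem 2 are as follows.

**Assumption 1 (Tail).** For some $\gamma>0$, $\;n\,\mathbb P\big(|X|\ge\{\mathbb EX^{2q_n}/q_n^\gamma\}^{1/(2q_n)}\big)\to0$.

**Assumption 2 (Budget).** The utility loss level satisfies $U_n\ge2\tau_nq_n$.

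Neither is assumed unless stated.

### 2.2 Goodness Quantification

**Definition 1 (Optimal Gain).** A defense $M$, possibly randomized and dependent on $f^*$, is *admissible* if $\|e\|_n^2\le U_n$ almost surely. Its *realized gain* is $\|\hat f_n-f^*\|^2/U_n$. Its privacy level, as in WYD, and the optimal gain are

$$
\mathrm{PL}_n(M)=\inf_{T\in\mathcal T}\sup_{f^*\in\mathcal F}\mathbb E\|\hat f_n-f^*\|^2,
\qquad
\Gamma_n=\sup_{M\text{ admissible}}\mathrm{PL}_n(M)/U_n .
$$

Order Disguise is admissible. Remark 1 explains why the budget is imposed on each batch.

**Definition 2 (Amplification Factor).** For $k<n$, let

$$
A_k=\max_{0\ne g\in\mathcal P_k}\|g\|^2/\|g\|_n^2,
$$

and let $v_k$ be a maximizer with $\|v_k\|_n=1$.

The factor $A_k$ is at least one and is nondecreasing in $k$. It is the squared condition number of least squares (Xu and Zhang, 2024, Lemma 2.3).

## 3 Defending against Batch Queries

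### 3.1 General Query Distributions

If the attacker's order were fixed at $k$, the best perturbation would be $\sqrt{U_n}\,v_k$. The attacker may escape it by selecting a lower order. WYD prevent this by including the top empirical orthogonal polynomial in their perturbation. We borrow that device and rotate $v_k$ only a little toward this polynomial.

> **Algorithm 1: Defense Mechanism "Spectral Disguise" ($M_{\rm SD}$)**
>
> **Input:** queries, budget $U_n$, and a target order $k\in(p,q_n]$ with $r=\tau_nk/U_n<1$.
>
> 1. Set $\rho=2r/(1+r)$. Take $\pi_k\in\mathcal P_k$ with $\|\pi_k\|_n=1$ and $\Pi_{k-1}\pi_k=0$.
> 2. Compute $v_k$, with its sign chosen so that $s=\langle v_k,\pi_k\rangle_n\ge0$.
> 3. If $s^2\ge\rho$, set $g=v_k$. Otherwise set $g=\sqrt\rho\,\pi_k+\sqrt{1-\rho}\,(v_k-s\pi_k)/\sqrt{1-s^2}$.
>
> **Output:** $\tilde Y_i=f^*(X_i)+\sqrt{U_n}\,g(X_i)$, $i=1,\dots,n$.

Step 2 is a generalized eigenvalue problem of size $k+1$. It uses the first $2k$ moments of $\mu$.

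**Theorem 1.** *The following hold for every $\mu$.*

*(i) Spectral Disguise is admissible. Its realized gain does not depend on $f^*$ or on $T\in\mathcal T$, and lies almost surely between $\frac{1-r}{1+r}A_k$ and $A_k$.*

*(ii) For every admissible defense, every $f^*$ and every $T\in\mathcal T$, almost surely*

$$
\|\hat f_n-f^*\|^2\le\big(\sqrt{U_n}+\sqrt{\tau_np}\big)^2A_{q_n}.
$$

*For $T=T^\circ$, the index $q_n$ may be replaced by $\min\{q_n,\,p+\lfloor U_n/\tau_n\rfloor\}$.*

*(iii) Under Assumption 2 and with target order $q_n$,*

$$
\tfrac13\,\mathbb EA_{q_n}\le\mathrm{PL}_n(M_{\rm SD})/U_n\le\Gamma_n\le3\,\mathbb EA_{q_n}.
$$

*If $\tau_nq_n/U_n\to0$, both constants may be replaced by $1+o(1)$.*

The next theorem is a direct strengthening of WYD's Theorem 2.

**Theorem 2.** *Under Assumptions 1 and 2, Spectral Disguise with target order $q_n$ satisfies, for all large $n$,*

$$
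\frac{\mathrm{PL}_n(M_{\rm SD})}{U_n}
\ge\frac{q_n^\gamma}{30}\Big(1+\sqrt{1-n^{-1/q_n}}\Big)^{2q_n}
\ge\frac{q_n^\gamma}{30}\exp\big(\min\{q_n,\sqrt{q_n\ln n}\}\big).
$$

Since $q_n<n$, the extra factor is at least $\exp\{(q_n\ln q_n)^{1/2}\}$. This compares guarantees. We do not claim that the true gain of Order Disguise is only polynomial.

**Remark 1 (Budget in Expectation).** WYD define utility loss as $\mathbb E\|e\|_n^2$. If only this expectation is constrained, the optimal gain is infinite. For any $K$, the event $\{A_{q_n}>K\}$ has positive probability, because all queries may fall in one short interval. Take a sub-event $F$ of small positive probability, run Algorithm 1 with budget $U_n/\mathbb P(F)$ on $F$, and do not perturb otherwise. The gain is at least $K/3$.

**Smaller budgets.** We now drop Assumption 2 and define the *effective order*

$$
k_n=\min\{q_n,\ \lfloor U_n/\tau_n\rfloor-1\}.
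$$

It equals $q_n$ under Assumption 2.

**Assumption 3 (Growing Order).** $k_n\to\infty$ and $k_n=o(n)$.

Let $R_n$ be the realized gain of Spectral Disguise with target order $k_n$, and put $\bar R_n=4A_{k_n+p+1}$. By Theorem 1, for large $n$ no admissible defense has realized gain above $\bar R_n$ against $T^\circ$, and

$$
\frac{A_{k_n}}{2k_n+1}\le R_n\le\bar R_n,\qquad
\mathbb ER_n\le\Gamma_n\le\mathbb E\bar R_n. \tag{1}
$$

When $R_n$ and $\bar R_n$ have the same exponent in probability, Spectral Disguise has the optimal exponent on typical batches.

### 3.2 Gaussian Queries

Let $\Psi(y)=\operatorname{arccosh}(1/y)-\sqrt{1-y^2}$ for $0<y\le1$, and $\Psi(y)=0$ for $y>1$.

**Theorem 3.** *Let $\mu$ be Gaussian. Under Assumption 3,*

$$
\ln\Gamma_n=k_n\Psi\Big(\frac{\ln(n/k_n)}{2k_n}\Big)+o(k_n).
$$

*The same formula holds for $\ln\mathbb ER_n$. It also holds for $\ln R_n$ and $\ln\bar R_n$, with error $o_P(k_n)$.*

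For $k_n\sim4\ln n$, the order in WYD's example, the optimal gain is $n^{4\Psi(1/8)+o(1)}$, and $4\Psi(1/8)\approx7.106$. When $k_n/\ln n\to\infty$, the theorem reads

$$
\Gamma_n^{1/k_n}\sim\frac{4k_n}{e\ln(n/k_n)}.
$$

### 3.3 Beta Queries

For $\mu=\mathrm{Beta}(a,b)$ with $\beta=\max(a,b)>1/2$, define

$$
m_n=\Big(\frac{k_n^{2\beta}}{n}\Big)^{1/(2\beta-1)},\qquad
c_{a,b}=\frac{2(2\beta-1)}{\beta}\Big\{\frac{\mathrm B(a,b)}{\mathrm B(\beta,1/2)}\Big\}^{1/(2\beta-1)}.
$$

The scale $m_n$ appears for deterministic grids in Adcock, Platte and Shadrin (2019).

**Theorem 4.** *For this $\mu$, under Assumption 3, the following hold for large $n$.*

*(i) $\Gamma_n\le\exp\{C(1+m_n)\}$.*

*(ii) If $m_n\to\infty$, Spectral Disguise with target order $\lfloor k_n/2\rfloor$ has realized gain at least $e^{cm_n}$ with high probability. Hence $\ln\Gamma_n\asymp m_n$.*

*(iii) If $m_n/\ln^2n\to\infty$, then $m_n^{-1}\ln R_n$ and $m_n^{-1}\ln\bar R_n$ both converge in probability to $c_{a,b}$.*

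*In particular, $\Gamma_n\to\infty$ if and only if $k_n/n^{1/(2\beta)}\to\infty$.*

Unbounded gain is therefore possible exactly when both $q_n$ and $nU_n/\lambda_n$ grow faster than $n^{1/(2\beta)}$. There is no logarithmic gap. The polynomial simulation of WYD uses $\mathrm{Beta}(1,3)$ and $q_n=n^{1/3}$. For that design, under Assumption 2, the optimal realized gain is $\exp\{(2.64\ldots+o_P(1))n^{1/5}\}$.

**Remark 2 (Sharpness of Theorem 2).** Take $\mathrm{Beta}(1,b)$ with $b>1$ and $q_n=\lceil n^{1/b}\ln^2n\rceil$. Since $\mathbb EX^{2q}\asymp q^{-b}$, the cutoff in Assumption 1 is $1-O(\ln q_n/q_n)$, and that assumption holds. Under Assumption 2, Theorem 4 gives $\ln\Gamma_n=q_n^{b/(2b-1)+o(1)}$. As $b$ is arbitrary, Assumptions 1 and 2 cannot imply a gain of $\exp(q_n^{1/2+\epsilon})$ for any fixed $\epsilon>0$.

## 4 Defending against Sequential Queries

Order Disguise and Spectral Disguise both need the whole batch. WYD list optimal defense under sequential queries as an open problem. We address the case of IID Beta queries that must be answered on arrival. Define *Chebyshev Noising* by

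$$
e_i=\tfrac12\sqrt{U_n}\,\{\mathsf C_{q_n}(1-2X_i)+\xi_i/n\},
$$

where the $\xi_i$ are IID uniform on $[-1,1]$ and independent of the queries. This defense keeps no history and does not use $(a,b)$. It satisfies $e_i^2\le U_n$ for every single query.

**Theorem 5.** *In the setting of Theorem 4(iii), suppose $\tau_nq_n/U_n\to0$. Uniformly over $f^*\in\mathcal F$ and $T\in\mathcal T$, the realized gain of Chebyshev Noising is $\exp\{(c_{a,b}+o_P(1))m_n\}$.*

This is the optimal batch exponent. The Chebyshev term forces a nearly maximal order, and the attacker's own fit then amplifies the small independent term.

## 5 Conclusions

Against polynomial regression with model selection, the optimal gain is governed by the condition number of least squares at the highest order the defender can afford to force. Spectral Disguise attains this gain. For Gaussian and Beta queries we have determined its exponential growth.

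Some questions remain. For Beta queries, the constant $c_{a,b}$ concerns the realized gain; for $\ln\Gamma_n$ we have only the order. Theorems 3 to 5 exclude orders proportional to $n$, and adaptively chosen queries are not treated. Finally, as in WYD's theorem, the attacker is confined to $\mathcal T$. One who truncates or shrinks the fitted polynomial requires a separate analysis.

---

# Supplementary Material

We drop the subscript $n$ from $q_n,U_n,\tau_n$. The queries are almost surely distinct, so $\|\cdot\|_n$ is a norm on $\mathcal P_k$ for $k<n$.

## S1 Proof of Theorem 1

Diagonalizing $\|\cdot\|^2$ in a $\langle\cdot,\cdot\rangle_n$-orthonormal basis of $\mathcal P_k$ gives

$$
\|h\|^2\ge A_k\langle h,v_k\rangle_n^2\qquad(h\in\mathcal P_k). \tag{2}
$$

**(i)** In both cases of Step 3, $\|g\|_n=1$ and $\langle g,\pi_k\rangle_n^2\ge\rho>r$. The responses lie on a polynomial of degree $k$, so the criterion at order $k$ is at most $\tau k$. Since $p<k$, the squared residual at any lower order is at least $\langle\tilde Y,\pi_k\rangle_n^2\ge U\rho>\tau k$. Hence $\hat q\ge k$ and $\hat f_n=f^*+\sqrt Ug$. The realized gain is $\|g\|^2\le A_k$.

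Either $g=v_k$, or

$$
\langle g,v_k\rangle_n=\cos(\arcsin\sqrt\rho-\arcsin s)\ge\sqrt{1-\rho}.
$$

Now apply (2), noting that $1-\rho=(1-r)/(1+r)$.

**(ii)** If $\hat q\ge p$, then $\hat f_n-f^*=\Pi_{\hat q}e$, whose empirical norm is at most $\sqrt U$. If $\hat q<p$, comparing the criteria at $\hat q$ and $p$ gives $\|\Pi_p\tilde Y-\hat f_n\|_n^2\le\tau p$, while $\|\Pi_p\tilde Y-f^*\|_n\le\sqrt U$. In both cases

$$
\|\hat f_n-f^*\|^2\le(\sqrt U+\sqrt{\tau p})^2A_{\max(\hat q,p)}.
$$

For $T^\circ$, comparison with order $p$ also gives $\tau\hat q\le U+\tau p$.

**(iii)** Take expectations in (i) and (ii). Under Assumption 2, $r\le1/2$ and $(1+\sqrt{\tau p/U})^2<3$. Both factors tend to one if $\tau q/U\to0$. ∎

## S2 Proof of Theorem 2

Let $t=(\mathbb EX^{2q}/q^\gamma)^{1/(2q)}$ and $Z=|X|/t$. Then $\mathbb EZ^{2q}=q^\gamma$ and $n\mathbb P(Z\ge1)\to0$. This forces $q\to\infty$: along a subsequence with constant $q$ we would have $Z<1$ almost surely, contradicting $\mathbb EZ^{2q}\ge1$.

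Put $z_0=n^{1/(2q)}$. Then $\mathbb E[Z^{2q};Z<z_0]\le1+n\mathbb P(Z\ge1)$, so $\mathbb E[Z^{2q};Z\ge z_0]\ge q^\gamma/2$ for large $n$. For $z\ge z_0$,

$$
\mathsf C_q(z)\ge\tfrac12\big(z+\sqrt{z^2-1}\big)^q\ge\tfrac12z^q\big(1+\sqrt{1-n^{-1/q}}\big)^q.
$$

With high probability all queries lie in $[-t,t]$. Then $\|\mathsf C_q(\cdot/t)\|_n\le1$, and

$$
A_q\ge\mathbb E\,\mathsf C_q(Z)^2\ge\tfrac18q^\gamma\big(1+\sqrt{1-n^{-1/q}}\big)^{2q}.
$$

Theorem 1(iii) gives the first inequality. For the second, let $u=\min\{1,\sqrt{\ln n/q}\}$. By concavity, $1-n^{-1/q}\ge(1-e^{-1})u^2$ and $2\ln(1+u\sqrt{1-e^{-1}})\ge u$. ∎

## S3 Auxiliary Results

Call an interval $I$ *sparse* if it contains fewer than $n\mu(I)/2$ queries, and *full* otherwise. We use four standard facts.

**(F1)** By Chernoff's bound, given disjoint intervals of total mass $w$ are all sparse with probability at most $e^{-nw/8}$. For any $g$, a full interval $I$ of positive mass contains a query $x$ with $g(x)^2\le2\{n\mu(I)\}^{-1}\sum_{X_i\in I}g(X_i)^2$.

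**(F2)** Remez's inequality (Borwein and Erdélyi, 1995, Theorem 5.1.1). Suppose $P\in\mathcal P_d$ and $|P|\le1$ on a subset of an interval $I$ of measure at least $(1-\delta)|I|$. Then $\sup_I|P|\le\mathsf C_d(\frac{1+\delta}{1-\delta})$, which is at most $e^{3d\sqrt\delta}$ if $\delta\le1/4$.

**(F3)** Mastroianni and Totik (2000, Theorems 3.1 and 4.1). Let $w$ be a $2\pi$-periodic doubling weight, and put $w_k(\theta)=k\int_{\theta-1/k}^{\theta+1/k}w$. For trigonometric polynomials $S$ of degree at most $k$, with integrals over a period,

$$
\int S^2w_k\le C\int S^2w,\qquad\int(S')^2w\le C_0^2k^2\int S^2w .
$$

The constants depend only on $w$.

**(F4)** For real $z$, the average of $\ln|x-z|$ over an interval $I$ is at least $\ln\{|I|/(2e)\}$.

The first lemma controls the contribution of rare batches.

**Lemma 1.** *Let $\mu$ be standard Gaussian or Beta. If $1\le k\le cn$, then $(\mathbb EA_k^2)^{1/2}\le C^k\,\mathbb E(1+X^2)^k$.*

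*Proof.* For some $s\in(0,1/2]$, every interval satisfies $\mu(I)\le C|I|^{2s}$. Hence $\sup_{z\in\mathbb C}\mathbb E|X-z|^{-3s/2}<\infty$. Since $(1+|z|^2)^{1/2}\le1+|X|+|X-z|$, Hölder's inequality gives a $K\ge1$ such that

$$
\mathbb E\big\{(1+|z|^2)^{1/2}/|X-z|\big\}^s\le K\qquad(z\in\mathbb C).
$$

Rescale a nonzero $g\in\mathcal P_k$ to the form $\prod_j(x-z_j)/(1+|z_j|^2)^{1/2}$. Then $g(x)^2\le(1+x^2)^k$, and Hölder's inequality gives $\mathbb E|g(X)|^{-s/k}\le K$. For $\delta<1/512$, the set $E_g=\{|g|<(\delta/K)^{k/s}\}$ therefore has mass at most $\delta$. It is a union of at most $k$ intervals.

Cut $\mathbb R$ into $N=\lceil k/\delta\rceil$ intervals of equal mass. Each $E_g$ meets at most $\delta N+2k\le4k$ of them. The probability that some $4k$ of them hold at least half of the queries is at most

$$
\binom N{4k}2^n(4\delta)^{n/2}\le(2/\delta)^{4k}(16\delta)^{n/2}\le(512\delta)^{n/4},
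$$

provided $k\le n/16$. Outside this event, $\|g\|_n^2\ge\frac12(\delta/K)^{2k/s}$ for all rescaled $g$.

Thus $W=A_k/\{2(512K)^{2k/s}\mathbb E(1+X^2)^k\}$ satisfies $\mathbb P(W>x)\le x^{-sn/(8k)}$ for $x>1$. If $k\le sn/24$, then $\mathbb EW^2\le3$. ∎

The second lemma is a standard discretization of a logarithmic potential. Write $\ln_hx=\ln\max(|x|,h)$ and $V_\nu(x)=\int\ln|x-z|\,d\nu(z)$.

**Lemma 2.** *Let $\nu$ be a measure on $[-1,1]$ of integer mass $N\ge2$, with $\nu(I)\le2N|I|^{1/2}$ for all intervals. Suppose the counting function of $z_1,\dots,z_N\in[-1,1]$ differs from the distribution function of $\nu$ by at most $\Delta$, where $\Delta\ge1$. Then for $0<h\le N^{-2}$ and all real $x$,*

$$
\Big|\sum_j\ln_h(x-z_j)-V_\nu(x)\Big|\le C\Delta\ln(1/h),
$$

*with $C$ absolute.*

*Proof.* The function $z\mapsto\ln_h(x-z)$ has total variation at most $2\ln(3/h)$ on $[-1,1]$. Integrating by parts, the sum is within $2\Delta\ln(3/h)$ of $\int\ln_h(x-z)\,d\nu(z)$. This integral exceeds $V_\nu(x)$ by $\int_0^h\nu([x-u,x+u])\,du/u\le6N\sqrt h\le6$. ∎

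Let $\omega_I$ be the arcsine law on an interval $I$. It satisfies $\omega_I(J)\le(|J|/|I|)^{1/2}$ for intervals $J$. This verifies the hypothesis on $\nu$ in each application below.

## S4 Proof of Theorem 3

By affine invariance, take $\mu=N(0,1)$, with density $\phi$. Direct calculation gives

$$
\Psi(y)=\max_{v\ge0}(v-y\sinh v),\qquad
|\Psi(y)-\Psi(y')|\le|\ln(y/y')|,\qquad
\Psi(y)\ge\ln(1/y)-1. \tag{3}
$$

Let $k\to\infty$ with $k=o(n)$. Put $L=\ln(n/k)$ and $y=L/(2k)$. We prove

$$
\ln\mathbb EA_k\le k\Psi(y)+o(k),\qquad\ln A_k\ge k\Psi(y)-o_P(k). \tag{4}
$$

By Markov's inequality, the two bounds then hold both in expectation and in probability. By (3), replacing $k$ by $k+p+1$ changes $k\Psi(y)$ by $O(\ln k)$. So (1) and (4) imply the theorem.

### Upper bound

Fix $\epsilon\in(0,1/2)$ and a large integer $J$. Let $y'=\min\{(1-\epsilon)y,1\}$ and $t=2\sqrt{ky'}$. Then $t^2=\min\{2(1-\epsilon)L,4k\}\to\infty$.

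*Step 1: discarding rare batches.* Cut $[-t,t]$ into $Jk$ cells of equal length. For large $n$, each has expected count at least $e^{\epsilon L}/J$. Let $F$ be the event that fewer than $k$ cells are sparse. By (F1),

$$
\mathbb P(F^c)\le2^{Jk}\exp\{-ke^{\epsilon L}/(8J)\}.
$$

Lemma 1 gives $\mathbb E[A_k;F^c]\le(Ck)^k\mathbb P(F^c)^{1/2}$. By (3), $\ln k\le\Psi(y)+\ln L+1$. Since $e^{\epsilon L}/\ln L\to\infty$, we get $\mathbb E[A_k;F^c]\le e^{k\Psi(y)}$ for large $n$.

*Step 2: a bound on $[-t,t]$.* Work on $F$, and let $g\in\mathcal P_k$ have $\|g\|_n=1$. Across one cell, $\ln\phi$ varies by at most $8/J\le1$. By (F1), every full cell contains a point where $g^2\phi\le eJk/t\le Jk$.

Each component of $\{g^2\phi>Jk\}$ contains a zero of $2g'-xg$, so there are at most $k+1$ components. Within $[-t,t]$, this set is therefore covered by the sparse cells and $2(k+1)$ further cells. Its relative measure is at most $4/J$.

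Let $S(x)$ be the Taylor polynomial of $e^{-u}$ of degree $4k-1$, evaluated at $u=x^2/4$. On $[-t,t]$ we have $u\le k$, so the error is at most $(e/4)^{4k}\le e^{-k}/2$. Thus $S$ is within a factor two of $e^{-x^2/4}$ there. Applying (F2) to $gS\in\mathcal P_{9k}$ gives

$$
\sup_{|x|\le t}g(x)^2e^{-x^2/2}\le CJk\,e^{Ck/\sqrt J}\le e^{\epsilon k}, \tag{5}
$$

once $J$ and then $n$ are large.

*Step 3: extension to $\mathbb R$.* The function

$$
G(\zeta)=g\big(\tfrac t2(\zeta+\zeta^{-1})\big)\,\zeta^{-k}\exp\{-\tfrac{t^2}8(1+\zeta^{-2})\}
$$

is analytic on $|\zeta|\ge1$, including infinity. On the unit circle, $|G|^2=g(x)^2e^{-x^2/2}$ with $x=t\operatorname{Re}\zeta$. By (5) and the maximum principle, $|G|^2\le e^{\epsilon k}$ for $|\zeta|\ge1$. Taking $\zeta=\pm e^{v/2}$ yields

$$
g(x)^2e^{-x^2/2}\le\exp\{\epsilon k+k(v-y'\sinh v)\},\qquad x=\pm t\cosh(v/2).
$$

With $y''=ky'/(k+1)$, we have $(k+\frac12)v-ky'\sinh v\le(k+1)\Psi(y'')-v/2$. Hence

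$$
\|g\|^2\le e^{\epsilon k}\Big\{2t+t\int_0^\infty e^{(k+1/2)v-ky'\sinh v}\,dv\Big\}\le4t\,e^{\epsilon k+(k+1)\Psi(y'')}.
$$

By (3), this is at most $\exp\{k\Psi(y)+3\epsilon k+O(\ln k)\}$. Together with Step 1, this proves the first half of (4).

### Lower bound

Since $A_k\ge1$, we may assume $y<1$. Now let $t=\sqrt{2L}=2\sqrt{ky}$. We place zeros at all queries outside $[-t,t]$, and distribute the other zeros by a weighted equilibrium measure (see Saff and Totik, 1997).

Let $\nu_y$ be the law of $\cos\theta$, where $\theta$ has density $(1-y\cos2\theta)/\pi$ on $[0,\pi]$. For $u=(\zeta+\zeta^{-1})/2$ with $|\zeta|\ge1$,

$$
\ln|u-\cos\theta|=\ln|\zeta/2|-2\sum_{j\ge1}j^{-1}\operatorname{Re}(\zeta^{-j})\cos j\theta .
$$

Integrating gives

$$
W(u):=V_{\nu_y}(u)+\ln2+\tfrac y2=\ln|\zeta|+\tfrac y2(1+\operatorname{Re}\zeta^{-2}).
$$

So $W(u)=yu^2$ on $[-1,1]$, and $W$ increases on $[1,\infty)$. At $u_*=\cosh(v_*/2)$, where $\cosh v_*=1/y$,

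$$
2kW(u_*)-t^2u_*^2/2=k\Psi(y),\qquad t^2u_*^2\le4k,\qquad W(u_*)\le\ln u_*+2. \tag{6}
$$

Let $u_i=X_i/t$, $\mathcal O=\{i:|u_i|>1\}$ and $N=|\mathcal O|$. We have $\mathbb E\sum_{\mathcal O}|u_i|=2n\phi(t)/t=o(k)$. Hence $N$ and $\sum_{\mathcal O}\ln(2|u_i|)$ are both $o_P(k)$. On the high-probability event $N\le k-2$, let $z_j$ be the $j/(k-N)$ quantile of $\nu_y$, and set

$$
P(u)=(2e^{y/2})^{k-N}\prod_{j=1}^{k-N}(u-z_j)\prod_{i\in\mathcal O}(u-u_i),\qquad g(x)=P(x/t).
$$

Lemma 2 with $\Delta=1$ and $h=k^{-2}$ gives $\ln|P(u)|\le kyu^2+o_P(k)$, uniformly on $[-1,1]$. Therefore

$$
\|g\|_n^2\le e^{o_P(k)}\,n^{-1}\sum_{i\notin\mathcal O}e^{X_i^2/2}\le e^{o_P(k)},
$$

because the last average has mean at most $t\le2\sqrt k$.

Fix $\epsilon\in(0,1)$ and let $I=[(1+\epsilon)u_*,(1+2\epsilon)u_*]$. Its distance from the $z_j$ exceeds $h$ for large $n$. By Lemma 2, (F4) and (6), the average of $\ln|P|$ over $I$ is at least

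$$
(k-N)W(u_*)+N\ln\{\epsilon u_*/(2e)\}-O(\ln k)\ge kW(u_*)-o_P(k).
$$

Jensen's inequality and (6) now give

$$
\|g\|^2\ge t|I|\,\phi\big((1+2\epsilon)tu_*\big)\,e^{2kW(u_*)-o_P(k)}\ge\exp\{k\Psi(y)-16\epsilon k-o_P(k)\}.
$$

As $\epsilon$ is arbitrary, the second half of (4) follows. ∎

## S5 Proof of Theorem 4

By reflection, assume $a=\beta$. Let $k\to\infty$ with $k=o(n)$, and put $m=(k^{2\beta}/n)^{1/(2\beta-1)}$. Then $m=o(k)$ and $n(m/k)^{2\beta}=m$. By Theorem 1 and (1), it suffices to prove three statements.

- **(a)** $\mathbb EA_k\le e^{C(1+m)}$ for large $n$.
- **(b)** If $m\to\infty$, then $A_k\ge e^{cm}$ with high probability.
- **(c)** If $m/\ln^2n\to\infty$, then $m^{-1}\ln A_k\to c_{a,b}$ in probability.

### Proof of (a)

Substitute $x=\sin^2(\theta/2)$. The queries become angles $\Theta_i\in[0,\pi]$ with density

$$
w(\theta)=|\sin(\theta/2)|^{2a-1}|\cos(\theta/2)|^{2b-1}/\mathrm B(a,b).
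$$

This is a doubling weight. So there is a $D$ such that $w(I')\ge c(|I'|/|I|)^Dw(I)$ for intervals $I'\subseteq I$, where $w(I)=\int_Iw$. Each $g\in\mathcal P_k$ becomes an even trigonometric polynomial of degree at most $k$, still denoted $g$. Derivatives below are in $\theta$.

For $t\in[1+m,k]$, cut $[0,\pi]$ into $\lfloor k/t\rfloor$ equal *blocks*. Their length lies in $[\pi t/k,2\pi t/k]$. Cut each block into $4N$ equal cells, where $N=\lceil Jt\rceil$ and $J$ is a large constant. Let $F_t$ be the event that every block has at least $2N$ full cells.

*Step 1: a deterministic inequality.* Let $S$ be an even or odd trigonometric polynomial of degree at most $k$. In a block $I$, choose a subinterval $I'$ of length $1/k$ containing a maximizer of $S^2$. Then

$$
\sup_IS^2\le2k\int_{I'}\{S^2+k^{-2}(S')^2\}.
$$

On $I'$ we have $w_k\ge k\,w(I')\ge ck\,t^{-D}w(I)$. Summing over blocks and using (F3),

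$$
\sum_Iw(I)\sup_IS^2\le Ct^D\|S\|^2. \tag{7}
$$

*Step 2: $A_k\le e^{C_1t}$ on $F_t$.* In a block $I$, choose $N$ pairwise nonadjacent full cells. By (F1), the $j$th contains a query $\theta_j$ with

$$
w(I)g(\theta_j)^2\le CN^Dn^{-1}\sum_{\Theta_i\in I}g(\Theta_i)^2.
$$

These nodes satisfy $|\theta_i-\theta_j|\ge|i-j||I|/(4N)$. On $I$, the absolute values of their Lagrange basis polynomials therefore sum to at most

$$
\sum_{j=1}^N\frac{(4N)^{N-1}}{(j-1)!\,(N-j)!}\le(8e)^N.
$$

The interpolation remainder is at most $|I|^N\sup_I|g^{(N)}|/N!$. Square, multiply by $w(I)$, and sum over blocks. By (7) and the bound $\|g^{(N)}\|\le(C_0k)^N\|g\|$ from (F3),

$$
\|g\|^2\le CN^D(8e)^{2N}\|g\|_n^2+Ct^D(2\pi eC_0/J)^{2N}\|g\|^2.
$$

For a large fixed $J$, the last coefficient is at most $1/2$ for all $t\ge1$. This proves Step 2.

*Step 3: the tail of $A_k$.* We have $w(\theta)\ge c\min(\theta,\pi-\theta)^{2\beta-1}$. Consider the $j$th block from the nearer end of $[0,\pi]$. Any $2N$ of its cells have total expected count at least

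$$
cn(t/k)^{2\beta}j^{2\beta-1}=ct(t/m)^{2\beta-1}j^{2\beta-1}.
$$

By (F1) and a union bound,

$$
\mathbb P(F_t^c)\le2^{4N+1}\sum_{j\ge1}e^{-ct(t/m)^{2\beta-1}j^{2\beta-1}}\le\exp\{Ct-ct(t/m)^{2\beta-1}\}.
$$

So for any $K$ there is a $C_K$ such that $\mathbb P(A_k>e^{C_1t})\le e^{-Kt}$ whenever $C_K(1+m)\le t\le k$. This range is nonempty for large $n$.

For $K>C_1$, integrating the tail gives $\mathbb E\min(A_k,e^{C_1k})\le e^{C(1+m)}$. By Lemma 1 and Cauchy–Schwarz, $\mathbb E[A_k;A_k>e^{C_1k}]\le C^ke^{-Kk/2}$, with $C$ independent of $K$. This is at most one for large $K$. ∎

### Proof of (b)

As in Adcock, Platte and Shadrin (2019), we put zeros at the sample points nearest the endpoint. Fix a small $\epsilon>0$. The constants $c,C$ in this part do not depend on it.

Let $\delta=(\epsilon m/k)^2$, $\ell=\lfloor\delta^{-1/2}\rfloor$ and $d=\lceil\beta\rceil$. With high probability, the number $N$ of queries in $[0,\delta]$ is at most $C\epsilon^{2\beta}m$. Define

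$$
Q(x)=\frac{1-\mathsf C_\ell(1-2x)}{2\ell^2x}=\Big(\frac{\sin\ell\varphi}{\ell\sin\varphi}\Big)^2,\qquad x=\sin^2\varphi .
$$

This polynomial has degree $\ell-1$. It satisfies $Q\ge1/4$ on $[0,\delta]$ and $0\le Q(x)\le4\delta/x$ on $(0,1]$. Set

$$
g(x)=\mathsf C_{\lfloor k/2\rfloor}\Big(\frac{1+\delta-2x}{1-\delta}\Big)\,Q(x)^{N+d}\prod_{X_i\le\delta}\frac{x-X_i}{\delta}.
$$

Its degree is at most $k/2+(N+d)\ell\le\{1/2+C\epsilon^{2\beta-1}+o(1)\}k$. This is at most $k$ if $\epsilon$ is small.

The polynomial $g$ vanishes at the queries in $[0,\delta]$, and $|g(x)|\le4^{N+d}(\delta/x)^d$ on $(\delta,1]$. Since $\mathbb E[(\delta/X)^{2d};X>\delta]\le C\delta^\beta$, we get $\|g\|_n^2\le16^N\delta^\beta O_P(1)$.

On $[\delta/4,\delta/2]$, the Chebyshev factor is at least $\frac12e^{\epsilon m/4}$ and the density of $\mu$ is at least $c\delta^{\beta-1}$. By (F4) and Jensen's inequality, $\|g\|^2\ge c\delta^\beta e^{\epsilon m/2-CN}$. Therefore

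$$
\ln A_k\ge(\epsilon/2-C\epsilon^{2\beta})m-O_P(1).
$$

The coefficient of $m$ is positive for small $\epsilon$, because $2\beta>1$. ∎

### Proof of (c)

We approximate the constrained equilibrium measure of Rakhmanov (1996) by a mixture of arcsine laws, following the representation of Buyarov and Rakhmanov (1999). The only fact we need is the classical identity

$$
V_{\omega_I}(x)=\ln(|I|/4)+\operatorname{arccosh}\{1+2\operatorname{dist}(x,I)/|I|\},\qquad x\in\mathbb R.
$$

*Step 1: the comparison measure.* Fix $\epsilon\in(0,1/4)$, and let $\kappa_0=\mathrm B(\beta,1/2)/\mathrm B(a,b)$. For $\kappa>0$, put $\alpha(s)=\{s/(\kappa n)\}^{2/(2\beta-1)}$. We use $\nu=\int_0^N\omega_{I_s}\,ds$ with two choices of parameters.

- For the lower bound: $N=k$, $\kappa=(1+2\epsilon)\kappa_0$ and $I_s=[\alpha(s),1]$.
- For the upper bound: $N=k+1$, $\kappa=(1-2\epsilon)\kappa_0$ and $I_s=[\alpha(s),1-\alpha(s)]$.

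In both cases $\delta:=\alpha(N)\asymp(m/k)^2\to0$. Also $V_\nu=V_0+H$, where $V_0$ is constant and

$$
H(x)=\int_0^N\operatorname{arccosh}\{1+2\operatorname{dist}(x,I_s)/|I_s|\}\,ds.
$$

On $[0,1]$ we have $0\le H\le H(0)$, and $H=0$ on $I_N$. Since $\operatorname{arccosh}(1+2u)\sim2\sqrt u$ as $u\to0$, uniformly for $0\le x\le\delta/n$,

$$
2H(x)\sim4\int_0^N\sqrt{\alpha(s)}\,ds\sim c_{a,b}\,(\kappa_0/\kappa)^{1/(2\beta-1)}\,m. \tag{8}
$$

A Beta integral gives

$$
\frac1\pi\int_{\{s>0:\,\alpha(s)<x\}}\frac{ds}{\sqrt{x-\alpha(s)}}=\frac{\kappa}{\kappa_0}\cdot\frac{nx^{\beta-1}}{\mathrm B(a,b)}. \tag{9}
$$

Cut $[0,1]$ into consecutive cells whose $\nu$-masses are integers in $[\Delta,2\Delta]$, where $\Delta=\lceil C_\epsilon\ln n\rceil$ and $C_\epsilon$ is large. Put $h=n^{-K}$ for a large constant $K$. Suppose each cell $J$ contains exactly $\nu(J)$ of the points $z_1,\dots,z_N$. Then Lemma 2 gives, uniformly in $x$,

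$$
\sum_j\ln_h(x-z_j)=V_0+H(x)+O(\ln^2n). \tag{10}
$$

*Step 2: lower bound.* By (9), the density of $\nu$ at $x\le\delta$ is $(1+2\epsilon)(1-x)^{-1/2}nx^{\beta-1}/\mathrm B(a,b)$. Thus $\nu\ge(1+\epsilon)n\mu$ on $[0,\delta]$ for large $n$. By Chernoff's bound, with probability at least $1-ne^{-c\epsilon^2\Delta}\to1$, every set $J\cap[0,\delta]$ contains at most $\nu(J)$ queries.

We may therefore choose points $z_j$ as in (10) that include all queries in $[0,\delta]$. Let $g=e^{-V_0}\prod_j(x-z_j)$. It vanishes at those queries, and $H=0$ at the others. Hence $\|g\|_n^2\le e^{O(\ln^2n)}$.

The points of $[\delta/(2n),\delta/n]$ at distance at least $h$ from every $z_j$ form a set of $\mu$-mass at least $n^{-C}$. On this set, (10) reads $\ln|g|=H+O(\ln^2n)$. By (8), with high probability

$$
\ln A_k\ge\{c_{a,b}(1+2\epsilon)^{-1/(2\beta-1)}-o(1)\}\,m .
$$

*Step 3: upper bound.* Now $\nu$ is symmetric about $1/2$. By (9), its density at $x\le1/2$ is at most

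$$
(1-2\epsilon)(1-\delta-x)^{-1/2}nx^{\beta-1}/\mathrm B(a,b).
$$

The density of $\mu$ is at least $\{x(1-x)\}^{\beta-1}/\mathrm B(a,b)$. Hence $\nu\le(1-\epsilon)n\mu$ in fixed small neighborhoods of $0$ and $1$. Elsewhere the density of $\nu$ is $O(k)=o(n)$. So the inequality holds on all of $[0,1]$ for large $n$.

By Chernoff's bound, with high probability each cell $J$ contains at least $\nu(J)$ queries. The probability that two queries are within $h$ of each other is at most $Cn^2h^{\min(a,b,1)}\to0$. We may thus choose $h$-separated queries $z_1,\dots,z_{k+1}$ satisfying (10). For $x\in[0,1]$, their Lagrange basis polynomials $\ell_j$ obey

$$
\ln|\ell_j(x)|\le\sum_i\ln_h(x-z_i)-\sum_i\ln_h(z_j-z_i)\le H(0)+O(\ln^2n).
$$

Every $g\in\mathcal P_k$ equals $\sum_jg(z_j)\ell_j$, and $|g(z_j)|\le\sqrt n\,\|g\|_n$. By (8), with high probability

$$
\ln A_k\le2H(0)+O(\ln^2n)=\{c_{a,b}(1-2\epsilon)^{-1/(2\beta-1)}+o(1)\}\,m .
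$$

Letting $\epsilon\to0$ proves (c), and with it Theorem 4. ∎

## S6 Proof of Theorem 5

Here $k_n=q$ for large $n$. The upper bound follows from Theorem 1(ii) and statement (c) of Section S5. For the lower bound, fix $\epsilon\in(0,1)$ and let $k=\lfloor(1-\epsilon)q\rfloor$.

*Step 1: the attacker selects an order above $k$.* With $x=\sin^2(\theta/2)$, the polynomial $S(x)=\mathsf C_q(1-2x)$ equals $\cos q\theta$. On the intervals $I_l=\{\theta:|q\theta-l\pi|\le\pi/3\}$, $1\le l<q$, it alternates in sign and satisfies $|S|\ge1/2$.

For $g\in\mathcal P_k$, call $I_l$ *matched* if $gS>0$ at some point of $I_l$, and fix one such point. If $I_l$ and $I_{l+1}$ are both matched, $g$ has a zero strictly between their points. So if $u$ intervals are unmatched, then $k\ge q-2-2u$. This gives $u\ge\epsilon q/3$ for large $n$. On an unmatched interval, $|S-g|\ge1/2$.

Any union of at least $\epsilon q/3$ of the $I_l$ has length at least $2\pi\epsilon/9$. It therefore has probability at least some $c_\epsilon>0$. By Chernoff's bound, with probability at least $1-2^qe^{-c_\epsilon n/8}\to1$, every such union contains at least $c_\epsilon n/2$ queries. On this event, $\|S-\Pi_kS\|_n^2\ge c_\epsilon/8$.

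The criterion at every order up to $k$ is then at least $\frac U4(\sqrt{c_\epsilon/8}-1/n)^2$. At order $q$ it is at most $U/(4n^2)+\tau q=o(U)$. Hence $\hat q>k$, simultaneously for all $f^*$ and $T$.

*Step 2: the selected fit amplifies the noise.* Condition on the queries. For each $j\le q$, some $i$ has $|v_j(X_i)|\ge1$. The coefficient of $\xi_i$ in $\langle e,v_j\rangle_n$ then has absolute value at least $\sqrt U/(2n^2)$. Since $\xi_i$ is uniform,

$$
\mathbb P\big(|\langle e,v_j\rangle_n|\le\sqrt U\,n^{-4}\big)\le2n^{-2}.
$$

By a union bound, with high probability none of these events occurs. By Step 1 and (2),

$$
\|\hat f_n-f^*\|^2=\|\Pi_{\hat q}e\|^2\ge A_{\hat q}\langle e,v_{\hat q}\rangle_n^2\ge Un^{-8}A_k .
$$

Statement (c) gives $\ln A_k=\{c_{a,b}(1-\epsilon)^{2\beta/(2\beta-1)}+o_P(1)\}m_n$, and $\ln n=o(m_n)$. Letting $\epsilon\to0$ completes the proof. ∎
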